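# A Short Proof of Submodularity for Time-Sensitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Time-Sensitive Influence Maximization (TSIM), each activated member of a network earns a nonnegative reward that is nonincreasing in its activation time. Mohammadi, Saraee and Mirzaei showed that the expected total reward is monotone and submodular in the seed set under the Delayed Independent Cascade and Delayed Linear Threshold models. The difficulty lies in the threshold model, which is usually handled by proving it equivalent to a second random process.

We give a proof that needs no second process. The expected reward of a node is maximal if the node is a seed. Otherwise, by a delayed form of an identity of Venkatramanan and Kumar, it is a nonnegative combination of expected rewards in the network without that node. These two cases complete an induction on the number of nodes. The proof uses only the original assumptions, namely independent uniform thresholds and incoming weights of total at most one, and it allows cycles and zero delays. The standard arguments for the cascade model, NP-hardness and the greedy guarantee are included.

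**Keywords**
Influence maximization; Linear threshold model; Node deletion; Submodularity; Time delay

## 1. Introduction

Influence maximization asks which $k$ members of a social network should receive an item first so that it spreads as widely as possible. For news, warnings and sales, it also matters when the item arrives. Mohammadi, Saraee and Mirzaei [1] captured this by placing delays on the edges and valuing each activation through a freshness function. They considered two diffusion models, Delayed Independent Cascade (DIC) and Delayed Linear Threshold (DLT).

Their main theorem [1, Theorems 4 and 6] says that the expected total value is monotone and submodular under both models. As a consequence, greedy selection with exact function values achieves the ratio $1-1/e$, although the problem is NP-hard.

For DIC the theorem is easy, because it holds for each outcome of the coin flips. For DLT it fails for fixed thresholds: a node with threshold $3/4$ and two incoming weights $1/2$ responds to both neighbors together and to neither alone. A proof must therefore use the averaging over thresholds. The customary way is to construct a live-edge process and show that it evolves with the same law. We average over the threshold of a single node and then apply induction.

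This paper contributes the following.

- We prove the DLT theorem from one identity (Lemma 1) and a two-case induction (Theorem 4). The argument uses no live edges, conditional activation probabilities or sums over paths.
- We include short versions of the known arguments for DIC, for hardness and for the greedy algorithm. Thus the theorems of [1] are recovered in full, and the proof of the main theorem relies on no cited result.

Section 2 describes earlier proofs and what we take from them. Section 3 gives the definitions and proofs. Section 4 compares the arguments, and Section 5 concludes.

## 2. Related works

Kempe, Kleinberg and Tardos [2] proved submodularity for the Independent Cascade and Linear Threshold models without delays. For the latter, they showed by induction on time that the diffusion has the same law as reachability in a random graph where each node keeps at most one incoming edge. Chen, Lu and Zhang [3] extended this equivalence to random meeting times and a deadline, and [1] extended it to DLT.

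Rewards that decay with time were also studied by Cohen et al. [4] and Khan [5]. Our DIC proof is the known one: coins are flipped in advance as in [2], and the reward of a node is written as a maximum over seeds as in [4]. Our hardness reductions are those of [2], and the greedy analysis is that of Nemhauser, Wolsey and Fisher [6].

The closest work is that of Venkatramanan and Kumar [7]. Their Lemma 3.1 expresses the activation probabilities of a node through those of its in-neighbors in the graph with that node removed. Our Lemma 1 is their identity with general delays in place of unit delays, and the idea of its proof is theirs. They expand the identity into sums over self-avoiding paths and derive submodularity of the undiscounted spread from properties of these sums. Our contribution is to use the identity directly as the induction step, for all freshness functions at once. We have not found this argument in the literature.

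Mossel and Roch [8] proved submodularity for general monotone submodular threshold functions by coupling four processes. Chen [9] recently obtained a higher-order extension using signed triggering weights and decision trees. These theorems allow more general activation rules, but they concern the final active set and do not address activation times.

## 3. Material and methods

Let $G=(V,E)$ be a finite directed graph in which each edge $(u,v)$ has a delay $d_{uv}\in\{0,1,2,\dots\}$. We discard loops, since a node cannot help to activate itself. The nodes of a seed set $S\subseteq V$ are active at time $0$, and active nodes stay active. We write $T_v(S)$ for the activation time of $v$, with $T_v(S)=\infty$ if $v$ is never activated.

A function $F:2^V\to\mathbb R$ is *monotone* if

$$F(A)\le F(B)\qquad\text{whenever } A\subseteq B, \tag{M}$$

and *submodular* if

$$F(A\cup B)+F(A\cap B)\le F(A)+F(B)\qquad\text{for all } A,B. \tag{S}$$

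For $X\subseteq Y$ and $x\notin Y$, taking $A=X\cup\{x\}$ and $B=Y$ in (S) gives the diminishing-returns form used in [1]. Both (M) and (S) are preserved by nonnegative linear combinations.

### 3.1. Problem definition and properties

A *freshness function* is a nonincreasing function $f:\{0,1,2,\dots\}\to[0,\infty)$, extended by $f(\infty)=0$. It is denoted by $ff$ in [1].

**Definition 1.** Given a network, a diffusion model, a freshness function $f$ and a budget $1\le k\le |V|$, the TSIM problem asks for a set $S$ of at most $k$ nodes that maximizes

$$PV(S)=\sum_{v\in V}\mathbb E\, f(T_v(S)). \tag{1}$$

Both hardness proofs use the NP-completeness of Vertex Cover [10]. An instance is an undirected graph $H$ with $n$ vertices and $m$ edges, together with an integer $1\le k\le n$. The question is whether some $k$ vertices meet every edge. We may assume that $H$ has no isolated vertex.

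#### 3.1.1. TSIM problem under DIC model

When $u$ becomes active, it makes one attempt on each out-neighbor $v$ that is not yet active. The attempt succeeds independently with probability $p_{uv}$, and a success offers $v$ the activation time $T_u+d_{uv}$. A non-seed becomes active at the earliest time offered to it.

**Theorem 1.** Under DIC, TSIM is NP-hard for every fixed freshness function with $f(0)>0$.

*Proof.* Create one node for each vertex and each edge of $H$. Direct an edge from each vertex node to each incident edge node, with probability $1$ and delay $0$. A vertex node is active only if it is a seed. Hence $|S|\le k$ implies $PV(S)\le(k+m)f(0)$, with equality exactly when $S$ consists of $k$ vertices covering $H$. An optimal seed set therefore decides Vertex Cover. □

**Theorem 2.** Under DIC, $PV$ is monotone and submodular for every freshness function.

*Proof.* Each edge is tried at most once, so we may flip all coins in advance. Fix their outcomes, and let $D(s,v)$ be the least total delay of a path of successful edges from $s$ to $v$, or $\infty$ if there is none.

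We have $T_v(S)=\min_{s\in S}D(s,v)$. Indeed, $T_b\le T_a+d_{ab}$ on every successful edge $(a,b)$, and tracing accepted offers back from an active $v$ gives a path from $S$ of total delay $T_v$. Consequently

$$g(S):=f(T_v(S))=\max_{s\in S}f(D(s,v)),$$

where an empty maximum is $0$. Thus $g$ is monotone, $g(A\cup B)=\max\{g(A),g(B)\}$, and $g(A\cap B)\le\min\{g(A),g(B)\}$. Adding the last two relations gives (S). Now average over the coins and sum over $v$. □

#### 3.1.2. TSIM problem under DLT model

The edges have weights $w_{uv}\ge0$ with $\sum_u w_{uv}\le1$ for each $v$. Here and below, such sums run over the in-neighbors $u$ of $v$. The thresholds $\theta_v$ are independent and uniform on $(0,1]$.

At step $t$, the *load* of $v$ is the total weight $w_{uv}$ of its already active in-neighbors $u$ with $T_u+d_{uv}\le t$. Every inactive node whose load is at least its threshold becomes active, with activation time $t$. Because delays may be zero, this rule is repeated within step $t$ until nothing changes. This is the process of [1, Algorithm 3], whose "latent active" state only records that an activation is pending.

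**Theorem 3.** Under DLT, TSIM is NP-hard for every fixed freshness function with $f(0)>0$.

*Proof.* Direct each edge of $H$ both ways, with $w_{uv}=1/\deg v$ and delay $0$. If $S$ is a vertex cover, every non-seed has load $1$, so $PV(S)=nf(0)$. Suppose instead that $S$ misses an edge $uv$. With positive probability, $\theta_u>1-1/\deg u$ and $\theta_v>1-1/\deg v$. Each endpoint then needs the other to be active first, so neither is activated and $PV(S)<nf(0)$. An optimal seed set therefore decides Vertex Cover. □

The next two proofs are the whole argument for submodularity. Let $G-v$ be the network with $v$ and its edges removed, and with all other weights, delays and thresholds unchanged. It is again a DLT network. We write $T'_u(S)$ for its activation times.

**Lemma 1** (delayed form of [7, Lemma 3.1]). Under DLT, if $v\notin S$, then for every freshness function $f$,

$$\mathbb E\,f(T_v(S))=\sum_u w_{uv}\,\mathbb E\,f\big(T'_u(S)+d_{uv}\big). \tag{2}$$

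*Proof.* Put $L_t=\sum_u w_{uv}\mathbf 1[T'_u+d_{uv}\le t]\in[0,1]$. An inactive node contributes to no load, so the runs on $G$ and $G-v$ agree until $v$ is activated.

If $T_v>t$, then $L_t$ is the load of $v$ at the end of step $t$, so $L_t<\theta_v$. If $T_v\le t$, the in-neighbors whose weights activated $v$ were already active when it happened. They have the same times in both runs, so $L_t\ge\theta_v$.

Hence $T_v\le t$ exactly when $\theta_v\le L_t$. Since $L_t$ is determined by the other thresholds, it is independent of $\theta_v$, and

$$\Pr[T_v\le t]=\mathbb E L_t=\sum_u w_{uv}\Pr[T'_u+d_{uv}\le t].$$

Taking differences in $t$ gives the same identity with "$=t$" in place of "$\le t$". Multiply it by $f(t)$ and sum over $t\ge 0$. □

**Theorem 4.** Under DLT, $PV$ is monotone and submodular for every freshness function.

*Proof.* By (1), it suffices to prove (M) and (S) for $F(S)=\mathbb E f(T_v(S))$. We use induction on $|V|$, for all networks, nodes $v$ and freshness functions $f$ together. There are two facts.

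(a) We always have $F(S)\le f(0)$, with equality if $v\in S$.

(b) On subsets of $V\setminus\{v\}$, the function $F$ satisfies (M) and (S). Indeed, each $t\mapsto f(t+d_{uv})$ is a freshness function, so the induction hypothesis for $G-v$ applies to every term on the right of (2). When $|V|=1$ the sum is empty, which starts the induction.

For (M), let $A\subseteq B$. If $v\notin B$, use (b). If $v\in B$, use (a).

For (S), use (b) if $v\notin A\cup B$. Otherwise we may assume by symmetry that $v\in A$. Then $F(A\cup B)=F(A)$ by (a), and $F(A\cap B)\le F(B)$ by (M). Adding these gives (S). □

### 3.2. Approximation algorithm for the TSIM problem

The greedy algorithm starts with $S_0=\varnothing$. It forms $S_{i+1}$ by adding to $S_i$ a node $x\notin S_i$ of largest gain $PV(S_i\cup\{x\})-PV(S_i)$. Let $S^*$ be an optimal seed set and $\mathrm{OPT}=PV(S^*)$.

**Corollary 1.** Under DIC or DLT, suppose that each chosen gain is within $\delta\ge0$ of the largest available gain. Then

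$$PV(S_k)\ge(1-1/e)\,\mathrm{OPT}-k\delta.$$

In particular, exact greedy selection achieves the ratio $1-1/e$.

*Proof* (following [6]). By Theorems 2 and 4,

$$\begin{aligned}\mathrm{OPT}-PV(S_i)&\le PV(S_i\cup S^*)-PV(S_i)\\&\le\sum_{x\in S^*\setminus S_i}\big(PV(S_i\cup\{x\})-PV(S_i)\big)\\&\le k\big(PV(S_{i+1})-PV(S_i)+\delta\big).\end{aligned}$$

So $r_i=\mathrm{OPT}-PV(S_i)$ satisfies $r_{i+1}\le(1-1/k)r_i+\delta$. Since $PV(\varnothing)=0$, we obtain $r_k\le \mathrm{OPT}/e+k\delta$. □

Seeds alone give $\mathrm{OPT}\ge kf(0)$. Hence, whenever the Monte Carlo estimates of $PV$ used by the algorithm are accurate to within $\varepsilon f(0)/2$, the corollary applies with $\delta=\varepsilon f(0)$ and gives the ratio $1-1/e-\varepsilon$.

## 4. Results and Discussion

### 4.1. Scope of the results

Theorems 1–4 recover Theorems 3–6 of [1], in the same order. Theorems 2 and 4 allow cycles, zero delays and freshness functions that are constant or eventually zero. They also cover delays drawn in advance independently of the coins and thresholds: condition on the delays and average.

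The hardness proofs use zero delays to treat every $f$ with $f(0)>0$. For $f\equiv1$, the case used in [1], the same reductions work with any delays.

### 4.2. Comparison with earlier proofs

The simplification concerns the threshold model. Table 1 lists the steps of each argument.

**Table 1.** Proofs of submodularity for threshold models.

| Proof | Objective | Steps |
|---|---|---|
| Live edges [1–3] | Final size [2], deadline [3], freshness [1] | Construct a second process; compute conditional activation probabilities in both; deduce equality of laws by induction on time; prove submodularity in each live-edge graph |
| Self-avoiding paths [7] | Final size | Deletion identity; expansion into paths of a Markov chain; nine further lemmas and sublemmas on path probabilities |
| General thresholds [8, 9] | Final active set | A coupling of four processes, or a signed live-edge representation and a decision tree |
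| This paper | Freshness, including deadline and final size | Deletion identity; two-case induction |

The live-edge proof has to track the law of the whole diffusion, because the conditional probabilities at one step depend on the history. Zero delays require a further subdivision of each step in that comparison. But $PV$ is a sum over nodes, so only the law of one activation time is needed. Lemma 1 supplies it through the single computation $\Pr[\theta_v\le L_t]=\mathbb E L_t$. The live-edge equivalence does give more information, namely the joint law of the activation times, but the theorem does not use it.

Compared with [7], everything after the deletion identity is replaced by the proof of Theorem 4. Delays add no work there, since a shifted freshness function is again a freshness function.

Working with (S) also avoids calculating marginal gains, which requires care when values decay. In [1], the gain from a new seed in a live-edge graph is identified with the value of the newly reachable nodes. This omits nodes that are merely reached sooner. For a single live edge $s\to x$ of delay $1$, adding $x$ to $\{s\}$ reaches no new node and yet gains $f(0)-f(1)$. The proofs above confirm that the theorem is unaffected.

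## 5. Conclusions

We have given a self-contained proof that the TSIM objective is monotone and submodular under DIC and DLT for every nonnegative nonincreasing freshness function. In the threshold model, a node is either a seed, in which case its value is maximal, or it can be deleted, in which case induction applies.

Lemma 1 uses both the linearity of the load and the uniform distribution of the thresholds. The argument therefore says nothing about delayed models with general submodular activation rules, and those models are a natural subject for further study.

## References

[1] Mohammadi A, Saraee M, Mirzaei A. Time-sensitive influence maximization in social networks. Journal of Information Science 2015; 41(6). DOI: 10.1177/0165551515602808.

[2] Kempe D, Kleinberg J, Tardos É. Maximizing the spread of influence through a social network. In: Proceedings of KDD, 2003, pp. 137–146.

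[3] Chen W, Lu W, Zhang N. Time-critical influence maximization in social networks with time-delayed diffusion process. In: Proceedings of AAAI, 2012, pp. 592–598. Full version: arXiv:1204.3074.

[4] Cohen E, Delling D, Pajor T, Werneck RF. Distance-based influence in networks: computation and maximization. arXiv:1410.6976.

[5] Khan A. Towards time-discounted influence maximization. In: Proceedings of CIKM, 2016, pp. 1873–1876.

[6] Nemhauser GL, Wolsey LA, Fisher ML. An analysis of approximations for maximizing submodular set functions—I. Mathematical Programming 1978; 14: 265–294.

[7] Venkatramanan S, Kumar A. New insights from an analysis of social influence networks under the linear threshold model. arXiv:1002.1335, 2010.

[8] Mossel E, Roch S. Submodularity of influence in social networks: from local to global. SIAM Journal on Computing 2010; 39(6): 2176–2188.

[9] Chen W. The local-to-global AD-k conjecture is resolved. arXiv:2609.16663, 2026.

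[10] Karp RM. Reducibility among combinatorial problems. In: Complexity of Computer Computations. New York: Plenum, 1972, pp. 85–103.
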